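# Depth Contours of Ranking Distributions: Sharp Size Bounds, Majority Graphs and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kendall $\tau$ depth relative to a ranking distribution $P$ orders the $n!$ rankings of $n$ items from the center outward, but only up to ties. We ask how many rankings can share the same depth. If $m$ pairs of items have a strict majority under $P$, the answer is $O(n!/\sqrt m)$, and this is sharp for every set of $m$ pairs. Thus $m$ pairwise comparisons in a uniformly random ranking satisfy the same Littlewood–Offord inequality as $m$ independent coins, up to a constant. When every pair has a strict majority, we determine the largest possible contour for each majority tournament, up to universal constants, by a convex quadratic program. Its size ranges from $n!/n^{3/2}$ under stochastic transitivity to $n!/n$ for most tournaments. Consequences are drawn for quantile regions and depth-based rank tests.

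## 1 Introduction

Goibert, Clémençon, Irurozki and Mozharovskyi [9] introduced depth functions on the symmetric group $\mathfrak S_n$ in order to define quantiles and rank statistics for preference data. These functions have since been used to build voting rules [1]. The level sets of a depth, called *depth contours*, limit its resolution. Quantile regions grow one contour at a time, the trimming algorithm of [9] discards all observations on a contour at once, and a rank test cannot separate two points of a contour. This discreteness is handled in [9] by smoothing, and the size of the contours is not examined.

This article determines how large Kendall $\tau$ contours can be. Section 2 recalls ranking depth and the relevant anti-concentration results. Section 3 states the main theorems, and section 4 their statistical consequences. All proofs are in the Supplementary Material.

Our contributions are the following.

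- Every contour has $O(n!/\sqrt m)$ elements, where $m$ is the number of pairs with a strict majority. No assumption on $P$ is needed.
- For each majority tournament $T$, the largest possible contour has size $\Theta(n!/\kappa(T))$, where $\kappa(T)^2$ is the value of an explicit quadratic program.
- Among tournaments within $b$ arc reversals of a transitive one, the largest size is $\Theta(n!\sqrt{n+b}/n^2)$. Among distributions with distinct margins, it is $\Theta(n!/n^3)$.
- In random score models with overlapping scores, unsmoothed depth regions reach any nominal content up to $O(1/n)$.

## 2 Background and Preliminaries

Throughout, $n\ge2$, and $\#E$ is the cardinality of $E$. The letters $c,C$ denote positive universal constants that may change from line to line, and $\asymp$ means equality up to such constants.

### 2.1 Ranking Depth and Majority Graphs

Let $\Sigma$ have distribution $P$ on $\mathfrak S_n$ and set $p_{i,j}=\mathbb P\{\Sigma(i)<\Sigma(j)\}$. The Kendall $\tau$ depth of [9] is

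$$D_P(\sigma)=\binom n2-\mathbb E\,d_\tau(\sigma,\Sigma)=\frac12\binom n2+\sum_{i<j}\Big(p_{i,j}-\frac12\Big)\operatorname{sgn}(\sigma(j)-\sigma(i)).\tag{1}$$

Its regions are $\mathcal R_P(u)=\{D_P\ge u\}$ and its contours are $\partial\mathcal R_P(u)=\{D_P=u\}$. We study

$$\rho(P)=\max_u\ \#\partial\mathcal R_P(u)/n!.$$

The *majority graph* $G_P$ has an arc $(i,j)$ when $p_{i,j}>1/2$. The *margin* of this arc is $p_{i,j}-1/2$, and $h$ denotes the smallest margin. We call $P$ *tie-free* if $G_P$ is a tournament. The empirical distribution of an odd number of rankings is always tie-free. The distribution $P$ is *strictly stochastically transitive* (SST) if $G_P$ is a transitive tournament.

### 2.2 Anti-concentration

Erdős [6] used Sperner's theorem to show that a sum of $m$ independent signs with nonzero coefficients has atoms of mass $O(m^{-1/2})$. Sárközy and Szemerédi [17] obtained $O(m^{-3/2})$ for distinct positive coefficients. The signs in (1) are far from independent, since all $\binom n2$ of them carry only $\log_2 n!$ bits. Swapping disjoint pairs of adjacent items exhibits $\lfloor n/2\rfloor$ independent signs, which gives only $\rho(P)=O(n^{-1/2})$ for tie-free $P$.

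Littlewood–Offord theory on $\mathfrak S_n$ has been developed for single-indexed sums $\sum_i a_{i,\sigma(i)}$, see [18, 2, 5, 11]. The depth (1) is not of this form in general.

The closest general results concern quadratic polynomials in independent signs. In the dense case, the optimal bound is $O(n^{-1/2})$ [14]. It improves to $n^{-1+2/k}$ for polynomials far from rank below $2k^2$ [12]. These bounds stop short of $1/n$ and do not use the signs of the coefficients.

Finally, Gaetz and Gao [8] proved that the weak order on $\mathfrak S_n$ is Sperner, which settles the SST case (Proposition 3). We know of no earlier sharp bound when the majority graph has cycles.

## 3 Depth Contours for Ranking Data

### 3.1 Arbitrary Distributions

**Theorem 1 (Contour size).** *If $G_P$ has $m\ge1$ arcs, then for every $u\in\mathbb R$,*

$$\#\{\sigma:\ u\le D_P(\sigma)<u+h\}\le C\,\frac{n!}{\sqrt m}.$$

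*In particular, $\rho(P)\le C/\sqrt m$. Conversely, every graph on the $n$ items with $m\ge1$ edges has an orientation that is the majority graph of some $P$ with $\rho(P)\ge c/\sqrt m$.*

In combinatorial terms, take any oriented graph with $m$ positively weighted arcs and order its vertices at random. The total weight of the backward arcs then takes any given value with probability $O(1/\sqrt m)$.

### 3.2 The Majority Tournament - Main Properties

For an antisymmetric real matrix $w$, set

$$\|w\|^2=\sum_{i<j}w_{ij}^2,\qquad(\operatorname{div}w)_i=\sum_jw_{ij},\qquad\|w\|_*^2=\|w\|^2+\|\operatorname{div}w\|^2,$$

where vectors carry the Euclidean norm. If $w$ is the matrix of margins, $\operatorname{div}w$ is the vector of centered Borda scores.

**Definition (Spread).** The spread of a tournament $T$ is

$$\kappa(T)=\min\{\|w\|_*:\ w_{ij}\ge1\text{ for every arc }(i,j)\text{ of }T\}.$$

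**Theorem 2 (Prescribed majority).** *For every tournament $T$,*

$$\frac c{\kappa(T)}\le\max_{P:\ G_P=T}\rho(P)\le\frac C{\kappa(T)}.$$

*The upper bound also holds for the proportion of rankings with depth in $[u,u+h)$.*

The number $\kappa(T)^2/3$ is the smallest variance of $D_P(\sigma)/h$, for uniform $\sigma$, that is compatible with $T$. Integer margins with small variance force a large contour, by Chebyshev's inequality. Theorem 2 says that no choice of real margins, on however many scales, beats this mechanism by more than a constant.

**Example.** A regular tournament has $\kappa(T)^2=\binom n2$. For a uniformly random tournament, unit weights give $\mathbb E\,\kappa(T)^2\le3\binom n2$. Most tournaments therefore allow contours of size of order $n!/n$.

At the other extreme, Erdős's argument and the theorem of [8] give an exact answer, which we record for comparison.

**Proposition 3 (Transitive case).** *Over SST distributions, the largest contour size equals the largest number of permutations with a common number of inversions.*

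That argument breaks down as soon as there is one majority cycle. Theorem 2 shows that the order of magnitude survives linearly many reversals, and gives the rate at which it then grows.

**Proposition 4 (Violations of transitivity).** *Let $0\le b\le\binom n2$. Over tie-free $P$ such that $G_P$ can be made transitive by reversing at most $b$ arcs,*

$$\max\rho(P)\asymp\frac{\sqrt{n+b}}{n^2}.$$

The Sárközy–Szemerédi exponent also carries over.

**Proposition 5 (Distinct margins).** *Over tie-free $P$ whose $\binom n2$ margins are distinct, $\max\rho(P)\asymp n^{-3}$.*

## 4 Statistical Issues

In applications, contours are weighed by the law of the data. Say that $\Sigma$ follows a *random score model with overlap* $\gamma\in(0,1]$ if it ranks independent atomless scores $U_1,\dots,U_n$ whose laws all dominate $\gamma\nu$, for one probability measure $\nu$. A Plackett–Luce model with weights in $[v_-,v_+]$ ranks exponential scores and has overlap $v_-/v_+$.

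**Proposition 6 (Quantile regions).** *Let $P$ be tie-free, and let $\Sigma$ follow a random score model with overlap $\gamma$. The law of $\Sigma$ need not be $P$. Then*

$$\sup_u\mathbb P\{D_P(\Sigma)=u\}\le\frac C{\gamma n}.$$

*Consequently, for every $\alpha\in(0,1)$ there is $u$ such that*

$$\alpha\le\mathbb P\{\Sigma\in\mathcal R_P(u)\}\le\alpha+\frac C{\gamma n}.$$

This applies to the empirical depth of any reference sample of odd size, whether or not its majority relation is transitive. In the homogeneity test of [9], two independent test rankings are then tied with probability at most $C/(\gamma n)$, provided one of them follows such a model. For uniform $\Sigma$, the order $1/n$ for the largest atom is sharp by Theorem 1.

## Conclusion

We have found the order of the largest Kendall $\tau$ depth contour for every number of strict majorities and for every majority tournament. Majority cycles can enlarge contours by a factor of order $\sqrt n$, and by no more. Our constants are large and we have not optimized them. We do not know whether Theorem 2 extends to majority graphs that are not tournaments.

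## References

[1] J.-B. Aubin, A. Rolland, I. Gavra, I. Gannaz, J. A. Kouassi. Deepest voting on rankings. arXiv:2603.15215.

[2] A. Berger, R. Berkowitz, P. Devlin, V. Vu. Anti-concentration with respect to random permutations. arXiv:2601.04384.

[3] S. Chatterjee. A general method for lower bounds on fluctuations of random variables. *Ann. Probab.*, 2019.

[4] K. Costello, T. Tao, V. Vu. Random symmetric matrices are almost surely nonsingular. *Duke Math. J.*, 2006.

[5] V. H. Do, H. H. Nguyen, K. H. Phan, T. Tran, V. H. Vu. The anti-concentration phenomenon with respect to random permutations. arXiv:2512.21779.

[6] P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 1945.

[7] C. G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete*, 1968.

[8] C. Gaetz, Y. Gao. A combinatorial $\mathfrak{sl}_2$-action and the Sperner property for the weak order. arXiv:1811.05501.

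[9] M. Goibert, S. Clémençon, E. Irurozki, P. Mozharovskyi. Statistical depth functions for ranking distributions: definitions, statistical learning and applications. *AISTATS*, 2022.

[10] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*, 1977.

[11] Z. Hunter, C. Pohoata, D. G. Zhu. A Halász-type theorem for permutation anticoncentration. arXiv:2601.06019.

[12] Z. Jin, M. Kwan, L. Sauermann, Y. Wang. Algebraic aspects of the polynomial Littlewood–Offord problem. arXiv:2505.23335.

[13] J. Kahn, J. Komlós, E. Szemerédi. On the probability that a random $\pm1$-matrix is singular. *J. Amer. Math. Soc.*, 1995.

[14] M. Kwan, L. Sauermann. Resolution of the quadratic Littlewood–Offord problem. arXiv:2312.13826.

[15] D. C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 1953.

[16] B. A. Rogozin. An estimate for concentration functions. *Theory Probab. Appl.*, 1961.

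[17] A. Sárközy, E. Szemerédi. Über ein Problem von Erdős und Moser. *Acta Arith.*, 1965.

[18] K. Söze. Real zeroes of random polynomials, II. *Israel J. Math.*, 2017.

---

# Supplementary Material

## A Auxiliary Results

The upper bounds have three ingredients.

1. The characteristic function of the depth decays at some polynomial rate (A.2). Here we use Cauchy–Schwarz decoupling, as in [4].
2. The frequencies at which it is large have small measure (A.3). Bounding such sets by comparison with a lazier random walk goes back to [10, 13]. Our walk has a random drift, and we analyze it by a small shift of its parameters, in the spirit of [3].
3. Cutting the ranking into 36 conditionally independent pieces raises the weak decay to the 36th power (A.4).

### A.1 Notation and basic tools

Set $Q(Y)=\sup_a\mathbb P\{a\le Y<a+1\}$. We use Esseen's inequalities [7],

$$c\int_{-1}^1|\mathbb Ee^{\mathrm itY}|^2\,dt\le Q(Y)\le C\int_{-1}^1|\mathbb Ee^{\mathrm itY}|\,dt,\tag{2}$$

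and the Kolmogorov–Rogozin inequality [16] for independent summands,

$$Q\Big(\sum_aY_a\Big)\le C\Big(\sum_a(1-Q(Y_a))\Big)^{-1/2}.\tag{3}$$

Let $x_1,\dots,x_n$ be independent and uniform on $[0,1]$, and let $s(x,y)=\operatorname{sgn}(y-x)$. For antisymmetric $w$ and arbitrary measurable real functions $f_i$, define

$$X_w=\sum_{i<j}w_{ij}\,s(x_i,x_j),\qquad X_{w,f}=X_w+\sum_if_i(x_i).$$

The *arcs* of $w$ are the pairs $e=(i,j)$ with $w_e=w_{ij}>0$. We call $w$ *admissible* if $w_e\ge1$ on all arcs. By (1), the depth of a uniform ranking is distributed as $\frac12\binom n2+hX_w$, where $w_{ij}=(p_{i,j}-1/2)/h$ is admissible.

The kernel $s(x,y)-2(y-x)$ has mean zero in each variable and mean square $1/3$. This gives the orthogonal decomposition

$$X_w=\sum_i(\operatorname{div}w)_i(1-2x_i)+R_w,\qquad\mathbb ER_w^2=\frac{\|w\|^2}3,\qquad\mathbb EX_w^2=\frac{\|w\|_*^2}3.\tag{4}$$

**Blocks.** Cut $[0,1]$ into $\ell$ equal intervals. The $l$-th *block* is the set of items whose $x_i$ lies in the $l$-th interval, and $w^{(l)}$ is the restriction of $w$ to it. Given the blocks, all comparisons between different blocks are fixed. After rescaling each interval, $X_{w,f}$ is therefore conditionally a constant plus a sum of independent variables $X_{w^{(l)},f^{(l)}}$. If $f=0$, then each $f^{(l)}=0$.

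**Lemma 7 (Sampling).** *Let pairs $e$ carry masses $z_e\ge0$ with total $Z>0$, and let $\Delta=\max_v\sum_{e\ni v}z_e$. With probability at least $1-8\ell^3\Delta/Z$, every block contains pairs of total mass at least $Z/(2\ell^2)$.*

*Proof.* The mass in a given block has mean $Z/\ell^2$. Disjoint pairs contribute independently, so its variance is at most $\ell^{-2}\sum_{e\cap e'\ne\emptyset}z_ez_{e'}\le2\Delta Z/\ell^2$. Apply Chebyshev's inequality and a union bound. ∎

### A.2 Decay of the characteristic function

**Lemma 8 (Decay).** *Let $\theta\neq0$ be antisymmetric with entries in $[-\pi/2,\pi/2]$, and let $\varphi=\mathbb E\exp(\mathrm iX_{\theta,f})$.*

*(i) For every $f$, $|\varphi|\le C\|\theta\|^{-1/2}$.*

*(ii) For $f=0$, $|\varphi|\le C\|\theta\|_*^{-1/12}$.*

*Proof.* Write $K=\|\theta\|$ and $r_v^2=\sum_j\theta_{vj}^2$.

**Step 1: one row.** Fix $v$. Let $x_v'$ be an independent copy of $x_v$, and set $u=|x_v-x_v'|$. Cauchy–Schwarz over the other variables gives

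$$|\varphi|^2\le\mathbb E\prod_{j\ne v}\big|1-u+ue^{2\mathrm i\theta_{vj}}\big|\le\mathbb E\exp\big(-u(1-u)r_v^2/2\big).\tag{5}$$

The second inequality holds because the squared factors equal $1-4u(1-u)\sin^2\theta_{vj}$. Since $u$ has density at most $2$, we get $|\varphi|\le4/r_v$.

**Step 2: if $K\ge1$, then $|\varphi|\le1-c_0$ for a universal $c_0>0$.** If some $r_v^2\ge1/12$, this follows from (5). Suppose that all $r_v^2<1/12$.

By averaging, some bipartition $(A,B)$ of the items has $\mu:=\sum_{a\in A,b\in B}\theta_{ab}^2\ge1/2$. Delete items from $A$ one at a time until $\mu\le1/6$. Each deletion removes less than $1/12$, so at the end $1/12\le\mu\le1/6$.

Fix the variables outside $A\cup B$. Then $e^{\mathrm iX_{\theta,f}}$ is the product of $\exp(\mathrm i\sum_{a,b}\theta_{ab}s(x_a,x_b))$, a unimodular function of $x_A$, and a unimodular function of $x_B$. Two applications of Cauchy–Schwarz remove the last two factors. With primes denoting independent copies, they give $|\varphi|^4\le\mathbb E\cos W$, where

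$$W=\sum_{a,b}\theta_{ab}\delta_{ab},\qquad\delta_{ab}=s(x_a,x_b)-s(x_a',x_b)-s(x_a,x_b')+s(x_a',x_b').$$

We have $|\delta_{ab}|=2$ if exactly one of $x_b,x_b'$ lies between $x_a$ and $x_a'$, which has probability $1/3$. Otherwise $\delta_{ab}=0$.

Exchanging a variable with its copy flips the sign of one row or one column of $\delta$. Hence $W$ has the law of $\sum\epsilon_a\epsilon_b\theta_{ab}\delta_{ab}$, with independent uniform signs $\epsilon$. It follows that $\mathbb EW^2=4\mu/3$. Applying Khintchine's fourth-moment inequality to each family of signs,

$$\mathbb EW^4\le9\,\mathbb E\Big(\sum\theta_{ab}^2\delta_{ab}^2\Big)^2\le36\mu\,\mathbb EW^2\le6\,\mathbb EW^2.$$

Therefore

$$\mathbb E\cos W\le1-\tfrac12\mathbb EW^2+\tfrac1{24}\mathbb EW^4\le1-\mu/3\le35/36.$$

**Step 3: proof of (i).** We may assume that $K$ is large. If some $r_v^2\ge K$, Step 1 suffices.

Otherwise use $\ell=\lceil c_0^{-1}\log K\rceil$ blocks, so that $K^2\ge2\ell^2$. By Lemma 7 with $z_e=\theta_e^2$, all blocks have $\|\theta^{(l)}\|\ge1$ except with probability at most $8\ell^3/K$. Conditional independence and Step 2 give

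$$|\varphi|\le(1-c_0)^\ell+8\ell^3/K\le CK^{-1/2}.$$

**Step 4: proof of (ii).** Let $\beta=\operatorname{div}\theta$ and $M=\|\beta\|$. By (4) and the inequality $|\sin x/x|\le(1+cx^2)^{-1/2}$,

$$|\varphi|\le\prod_v\Big|\frac{\sin\beta_v}{\beta_v}\Big|+\mathbb E|R_\theta|\le\frac CM+K.\tag{6}$$

We apply (6) inside a suitable block. Assume $M\ge16$ and use $\ell=\lceil\sqrt M\rceil$ blocks. Let $\beta_v'$ be the sum of $\theta_{vj}$ over the items $j$ in the block of $v$. For fixed $v$, the other items join this block independently with probability $1/\ell$. Hence

$$\mathbb E\|\beta'-\beta/\ell\|^2\le2K^2/\ell,\qquad\mathbb E\sum_l\|\theta^{(l)}\|^2=K^2/\ell.$$

By Markov's inequality, except with probability at most $\sqrt2K/\sqrt\ell$, we have $\|\beta'\|\ge M/\ell-1\ge\sqrt M/4$. In that case some block satisfies

$$\|\operatorname{div}\theta^{(l)}\|\ge\|\beta'\|/\sqrt\ell\ge cM^{1/4}.$$

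Apply (6) to this block and bound the factors of the other blocks by $1$. Since $\mathbb E\max_l\|\theta^{(l)}\|\le K/\sqrt\ell$, we obtain

$$|\varphi|\le C(1+K)M^{-1/4}.\tag{7}$$

To conclude, we may assume that $\|\theta\|_*$ is large. If $K\ge\|\theta\|_*^{1/6}$, use (i). Otherwise $M\ge\|\theta\|_*/2$, and (7) gives the exponent $1/6-1/4=-1/12$. ∎

### A.3 Resonant frequencies

Let $w$ be admissible with $m\ge1$ arcs. Let $\theta(t)$ be the antisymmetric matrix obtained by reducing each $tw_{ij}$, $i<j$, modulo $\pi$ into $[-\pi/2,\pi/2)$. Since $s=\pm1$ almost surely,

$$\big|\mathbb Ee^{\mathrm itX_{w,f}}\big|=\big|\mathbb Ee^{\mathrm iX_{\theta(t),tf}}\big|.\tag{8}$$

For $y\in\mathbb R^n$ and an arc $e=(i,j)$, set $(\nabla y)_e=y_i-y_j$. For every antisymmetric $\theta$ that vanishes where $w$ does, $\sum_e(\nabla y)_e\theta_e=\langle y,\operatorname{div}\theta\rangle$.

A *certificate* is a vector $z$ indexed by the arcs such that

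$$z\ge0,\qquad z=\nabla y+\zeta\quad\text{for some }y,\zeta\text{ with }\|y\|\le1,\ \|\zeta\|\le1.$$

Its *value* is $Z=\sum_ez_e$. Restricting a certificate to the arcs inside a set of items gives a certificate for that set.

**Lemma 9 (Resonances).** *For $k\ge1$, the following hold.*

*(i) $\operatorname{Leb}\{t\in[-1,1]:\|\theta(t)\|\le k\}\le Ck^2/\sqrt m$.*

*(ii) $\operatorname{Leb}\{t\in[-1,1]:\|\theta(t)\|_*\le k\}\le Ck^2/Z$ for every certificate of value $Z>0$.*

*Proof.* We begin with (ii). Set $\lambda=1/(100k^2)$. Let $g_1,\dots,g_n$ be independent with density $\cos^2(\pi g/2)$ on $[-1,1]$. Given $g$, let the $\xi_e$ be independent Poisson variables with means

$$\mu_e=\lambda\big(3+(\nabla g)_e\big)\in[\lambda,5\lambda].$$

Define $Y=2\sum_ew_e\xi_e$.

**The characteristic function of $Y$ is large at resonances.** Suppose that $\theta=\theta(t)$ satisfies $\|\theta\|_*\le k$. We have

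$$\mathbb Ee^{\mathrm itY}=\mathbb E\exp\Big(\sum_e\mu_e(e^{2\mathrm i\theta_e}-1)\Big).$$

The exponent equals

$$6\mathrm i\lambda\sum_e\theta_e+2\mathrm i\lambda\langle g,\operatorname{div}\theta\rangle+\varepsilon,\qquad|\varepsilon|\le10\lambda\|\theta\|^2\le0.1.$$

The first term is a deterministic phase. The second has expected modulus at most $2\lambda k\le0.02$, because the $g_v$ are independent, centered and bounded by $1$. Hence

$$|\mathbb Ee^{\mathrm itY}|\ge1-0.02-(e^{0.1}-1)\ge1/2.$$

By the first inequality in (2), the set in (ii) has measure at most $CQ(Y)$.

**The variable $Y$ is anti-concentrated.** Fix $a$, and let $F(\xi)=\mathbb I\{Y\ge a+1\}$. Let $H(\mu)$ be the expectation of $F$ when the vector of means is $\mu$. Differentiating the Poisson weights gives

$$\partial_eH=\mathbb E_\mu[F(\xi+\mathbf 1_e)-F(\xi)]=\mathbb E_\mu\big[F(\xi)(\xi_e/\mu_e-1)\big].\tag{9}$$

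Since $w_e\ge1$, the middle expression is at least $\mathbb P_\mu\{a\le Y<a+1\}$. As $z\ge0$,

$$Z\,\mathbb P\{a\le Y<a+1\}\le\mathbb E\sum_e\zeta_e\,\partial_eH+\mathbb E\sum_e(\nabla y)_e\,\partial_eH.$$

By the last expression in (9) and Cauchy–Schwarz, the first term is at most $\|\zeta\|/\sqrt\lambda$.

By the chain rule, the second term equals $\lambda^{-1}\mathbb E\sum_vy_v\,\partial_{g_v}H(\mu(g))$. The density of $g_v$ vanishes at $\pm1$, so integration by parts turns it into

$$\frac\pi\lambda\,\mathbb E\Big[H\sum_vy_v\tan(\pi g_v/2)\Big].$$

The tangents are independent and centered with variance $1$, and $0\le H\le1$. The second term is therefore at most $\pi\|y\|/\lambda$. Thus $Q(Y)\le5/(\lambda Z)$, which proves (ii).

For (i), repeat the argument with $g=0$, $y=0$ and $z_e=1/\sqrt m$. The divergence term disappears from the exponent, so only $\|\theta\|\le k$ is needed. ∎

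### A.4 Amplification

From now on, we use $\ell=36$ blocks.

**Lemma 10 (Conditional bound).** *Let $w$ be admissible, and condition on the blocks.*

*(i) If each block contains at least $m_0>0$ arcs, then $Q(X_{w,f})\le C/\sqrt{m_0}$ for the conditional law.*

*(ii) If each block has a certificate of value at least $Z_0>0$, then $Q(X_w)\le C/Z_0$ for the conditional law.*

*Proof.* Let $\varphi_l$ be the characteristic function of the $l$-th summand. By (2) and the inequality of arithmetic and geometric means, the conditional concentration is at most

$$C\int_{-1}^1\prod_l|\varphi_l(t)|\,dt\le C\sum_l\int_{-1}^1|\varphi_l(t)|^{36}\,dt.\tag{10}$$

In case (ii), equation (8) and Lemma 8(ii) give $|\varphi_l(t)|^{36}\le\min(1,C\|\theta^{(l)}(t)\|_*^{-3})$. By Lemma 9(ii), each integral is at most

$$C\sum_{j\ge0}2^{-3j}\operatorname{Leb}\{t\in[-1,1]:\|\theta^{(l)}(t)\|_*\le2^j\}\le\frac C{Z_0}\sum_{j\ge0}2^{-j}.$$

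Case (i) is the same, using Lemmas 8(i) and 9(i), with $2^{-18j}$ in place of $2^{-3j}$. ∎

An item of very large degree can prevent the arcs from spreading over the blocks. The next lemma covers that case.

**Lemma 11 (Large degree).** *If $w$ is admissible with $m$ arcs, and some item $v$ lies on $d\ge1$ of them, then $Q(X_{w,f})\le C\sqrt m/d$.*

*Proof.* By Turán's theorem, the neighbors of $v$ contain a set $A$ that spans no arc and has $\#A\ge d^2/(d+2m)\ge d^2/(3m)$.

Fix the variables outside $A\cup\{v\}$. Given $x_v=u$, the variable $X_{w,f}$ is a constant plus the independent sum $\sum_{a\in A}F_a^u(x_a)$. Here

$$F_a^u(x)=\tilde f_a(x)+w_{va}\,s(u,x),$$

and $\tilde f_a$ does not depend on $u$. Set $q_a(u)=1-Q(F_a^u(x_a))$.

Suppose that $u<u'$ and $q_a(u),q_a(u')<\delta$. Outside a set of measure at most $2\delta$, the function $F_a^u-F_a^{u'}$ takes values in an open interval of length $2$. This function equals $2w_{va}$ on $(u,u')$ and $0$ outside $[u,u']$. Since $|w_{va}|\ge1$, one of these two sets has measure at most $2\delta$.

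Thus $\{q_a<\delta\}$ has diameter at most $2\delta$ on the circle $\mathbb R/\mathbb Z$, and so has measure at most $4\delta$. Consequently,

$$\mathbb E\,q_a(x_v)^{-1/2}\le\int_0^\infty\min(1,4/\tau^2)\,d\tau=4.$$

By (3) and the convexity of $q\mapsto q^{-1/2}$,

$$Q(X_{w,f})\le C\,\mathbb E\Big(\sum_{a\in A}q_a(x_v)\Big)^{-1/2}\le\frac{4C}{\sqrt{\#A}}.\qquad∎$$

### A.5 Constructing large contours

**Lemma 12 (Realization and rounding).**

*(i) For every antisymmetric integer matrix $w\ne0$, there is $P$ with $p_{i,j}-1/2=\varepsilon w_{ij}$ for some $\varepsilon>0$, and $\rho(P)\ge2/(9\|w\|_*)$.*

*(ii) Every antisymmetric real matrix $w$ can be rounded to an antisymmetric integer matrix $w'$ with $w'_{ij}\in\{\lfloor w_{ij}\rfloor,\lceil w_{ij}\rceil\}$ and $\|\operatorname{div}(w'-w)\|_\infty\le1$.*

*Proof.* For (i) we use McGarvey's construction [15]. For each arc $(i,j)$, list the other items in some order, and consider the two rankings $(i,j,\text{list})$ and $(\text{reversed list},i,j)$. They agree only on the pair $\{i,j\}$. Giving both of them mass proportional to $w_{ij}$ produces the required margins.

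By (4), $|X_w|\le\|w\|_*$ with probability at least $2/3$. The variable $X_w$ is an integer, and this range contains at most $3\|w\|_*$ integers.

For (ii), constrain each entry and each coordinate of the divergence to lie between the floor and the ceiling of its value at $w$. The resulting polytope is nonempty. Its vertices are integral, because the incidence matrix of a directed graph is totally unimodular. ∎

## B Technical Proofs

### B.1 Proof of Theorem 1 (contour size)

We prove more generally that, for every admissible $w$ with $m\ge1$ arcs and every $f$,

$$Q(X_{w,f})\le C/\sqrt m.\tag{11}$$

Let $\Gamma$ be the supremum of $\sqrt m\,Q(X_{w,f})$ over all such $(w,f)$ on at most $n$ items. It is finite, since $\Gamma\le n$. Set $\eta=1/(24\ell^4)$.

If some item has degree at least $\eta m$, Lemma 11 gives $\sqrt m\,Q(X_{w,f})\le C/\eta$.

Otherwise, let $\mathcal E$ be the event that some block contains fewer than $m/(2\ell^2)$ arcs. Lemma 7 gives $\mathbb P(\mathcal E)\le8\ell^3\eta$. Let $\mathcal E'$ be the event that fewer than $m/(2\ell)$ arcs in total lie inside blocks. Each arc lies inside a block with probability $1/\ell$, and these events are pairwise independent. Hence $\mathbb P(\mathcal E')\le4\ell/m$.

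Outside $\mathcal E$, Lemma 10(i) bounds the conditional concentration by $C/\sqrt m$. On $\mathcal E\setminus\mathcal E'$, some block contains at least $m/(2\ell^2)$ arcs. Adding independent summands cannot increase $Q$, so the conditional concentration is then at most $\sqrt2\,\ell\,\Gamma/\sqrt m$. Altogether,

$$\sqrt m\,Q(X_{w,f})\le C+4\ell+8\sqrt2\,\ell^4\eta\,\Gamma\le C+4\ell+\Gamma/2.$$

Taking the supremum over both cases bounds $\Gamma$ by a universal constant. This proves (11), and hence the upper bound.

For the converse, put independent uniform signs on the $m$ edges of the given graph. Then $\mathbb E\|w\|_*^2=m+2m=3m$. Apply Lemma 12(i) to a choice of signs with $\|w\|_*^2\le3m$. ∎

### B.2 Proof of Theorem 2 (prescribed majority)

Write $\kappa=\kappa(T)$, and let $w^\circ$ be a minimizer in its definition, viewed as a vector indexed by the arcs of $T$.

**Lower bound.** Round $w^\circ$ by Lemma 12(ii). The result $w'$ satisfies $1\le w_e'\le2w_e^\circ$ on the arcs of $T$. Since $\kappa^2\ge\binom n2$,

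$$\|w'\|_*\le2\|w^\circ\|+\|\operatorname{div}w^\circ\|+\sqrt n\le C\kappa.$$

Apply Lemma 12(i).

**A certificate of value $\kappa$.** The gradient of $\frac12\|w\|_*^2$ is $w+\nabla\operatorname{div}w$. At $w^\circ$ it is nonnegative, and it vanishes on every arc with $w_e^\circ>1$. Set

$$y=\operatorname{div}w^\circ/\kappa,\qquad\zeta=w^\circ/\kappa,\qquad z=\nabla y+\zeta.$$

Then $z\ge0$ and $\|y\|^2+\|\zeta\|^2=1$, so $z$ is a certificate. Its value is

$$\sum_ez_e=\sum_ez_ew_e^\circ=\|w^\circ\|_*^2/\kappa=\kappa.$$

Moreover, for every item $v$,

$$\sum_{e\ni v}z_e\le n|y_v|+\sqrt n\,\|y\|+\sqrt n\,\|\zeta\|\le3n.$$

**Upper bound.** Let $w$ be any admissible matrix whose arcs are those of $T$. Certificates depend only on the arcs, so $z$ is a certificate for $w$.

By Lemma 7, except with probability at most $24\ell^3n/\kappa$, the restriction of $z$ to every block has value at least $\kappa/(2\ell^2)$. Lemma 10(ii) then bounds the conditional concentration by $C/\kappa$.

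Whatever the blocks are, one of them has at least $n/\ell$ items and spans a tournament. By (11), the conditional concentration is always at most $C/n$. (For $n\le\ell$ this is trivial.) Hence

$$Q(X_w)\le\frac C\kappa+\frac{24\ell^3n}\kappa\cdot\frac Cn\le\frac C\kappa.\qquad∎$$

### B.3 Proof of Proposition 3 (transitive case)

Relabel the items so that $p_{i,j}>1/2$ for $i<j$. By (1), the depth strictly decreases when the inversion set strictly grows. Each contour is therefore an antichain of the weak order. By [8, Theorem 1.1], no antichain is larger than the largest set of permutations with a common number of inversions. When all margins are equal, these sets are exactly the contours. ∎

### B.4 Proof of Proposition 4 (violations of transitivity)

By Theorem 2, it suffices to show that the smallest spread among these tournaments is of order $n^2/\sqrt{n+b}$.

**Lower bound on the spread.** Order the items so that the set $B$ of backward arcs has size at most $b$. Let $w\ge1$ on the arcs. Summing the divergence over the first $\lfloor n/2\rfloor$ items gives the net weight crossing the middle cut, so

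$$\sum_{i\le n/2}(\operatorname{div}w)_i\ge\lfloor n^2/4\rfloor-2\sum_{e\in B}w_e.$$

By Cauchy–Schwarz,

$$\lfloor n^2/4\rfloor\le\sqrt n\,\|\operatorname{div}w\|+2\sqrt b\,\|w\|\le2\sqrt{n+b}\,\|w\|_*.$$

**Construction.** Let $J$ be the antisymmetric matrix with $J_{ij}=1$ for $i<j$. Its divergence is $a_i=n+1-2i$, so $\|J\|_*\le Cn^{3/2}$. This settles the case $b<n$.

For $b\ge n$, let $r=\lfloor b/n\rfloor$. Partition $\{1,\dots,\lfloor n/2\rfloor\}$ into at most $n/r+1$ sets $I$ of size at most $r$. Define an antisymmetric matrix $V$ by

$$V_{i,\,n+1-j}=\frac{a_ia_j}{\sum_{k\in I}a_k}\qquad\text{for }i,j\text{ in the same set }I,$$

with all other entries above the diagonal equal to zero. At most $rn/2\le b$ of these entries are nonzero. Since $a_{n+1-j}=-a_j$, we have $\operatorname{div}V=\operatorname{div}J$. Moreover,

$$\|V\|^2=\sum_I\Big(\frac{\sum_{i\in I}a_i^2}{\sum_{i\in I}a_i}\Big)^2\le n^2(n/r+1)\le Cn^4/b.$$

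Round $V/2$ to an integer matrix $V'$ by Lemma 12(ii), and set $w=J-2V'$. All off-diagonal entries of $w$ are odd, so $w$ is admissible and its arcs form a tournament. At most $b$ of these arcs are backward. Finally, $\|\operatorname{div}w\|\le2\sqrt n$ and $\|w\|\le\|V\|+3n$. Hence $\|w\|_*\le Cn^2/\sqrt b$. ∎

### B.5 Proof of Proposition 5 (distinct margins)

For the lower bound, give the $m=\binom n2$ pairs the weights $1,\dots,m$, with independent uniform signs. Then $\mathbb E\|w\|_*^2=3\|w\|^2\le3m^3$, and Lemma 12(i) applies.

For the upper bound we may assume that $n$ is large. Except with probability at most $Ce^{-cn}$, every block has at least $n/72$ items, and therefore at least $cn^2$ arcs. Condition on such blocks.

For $L\ge1$, the largest atom of $X_w$ is at most $Q(X_{Lw})$. Let $Y_{l,k}=2\sum_ew_e\xi_e$, where the sum runs over the arcs in block $l$ and the $\xi_e$ are independent Poisson variables of mean $3\lambda$, with $\lambda=1/(100k^2)$. By (10), Lemma 8(i) and the first half of the proof of Lemma 9 with $g=0$,

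$$Q(X_{Lw})\le C\sum_l\sum_{j\ge0}2^{-18j}\,Q(LY_{l,2^j}).$$

As $L\to\infty$, $Q(LY_{l,k})$ tends to the largest atom of $Y_{l,k}$.

The law of $\xi_e$ is a mixture in which the uniform law on $\{0,1\}$ has weight $6\lambda e^{-3\lambda}\ge\lambda$. By Chernoff's bound, at least $c\lambda n^2$ arcs use this component, except with probability at most $e^{-c\lambda n^2}$. Their weights are distinct and positive. By the Sárközy–Szemerédi bound recalled in subsection 2.2, the largest atom of $Y_{l,k}$ is at most

$$C(\lambda n^2)^{-3/2}+e^{-c\lambda n^2}\le Ck^3/n^3.$$

By dominated convergence, the conditional atoms of $X_w$ are at most $Cn^{-3}\sum_j2^{-15j}$. ∎

### B.6 Proof of Proposition 6 (quantile regions)

Write the law of $U_i$ as $\gamma\nu+(1-\gamma)\nu_i$, and let $S$ be the set of items drawn from the component $\nu$. Condition on $S$ and on the scores outside $S$.

The measure $\nu$ is atomless. Its quantile function therefore represents the remaining scores as a common strictly increasing function of independent uniform variables $x_i$.

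Let $w_S$ be the restriction to $S$ of the matrix $((p_{i,j}-1/2)/h)$. By (1), $D_P(\Sigma)$ is conditionally a constant plus $hX_{w_S,f}$, where $f_i$ collects the comparisons of $i$ with the items outside $S$. Since $P$ is tie-free, (11) bounds every conditional atom by $C/(1+\#S)$. As $\#S$ is binomial,

$$\mathbb E\frac1{1+\#S}\le\frac1{\gamma(n+1)},$$

which proves the first assertion.

For the second, take the largest depth value $u$ with $\mathbb P\{D_P(\Sigma)\ge u\}\ge\alpha$. Then $\mathbb P\{D_P(\Sigma)>u\}<\alpha$, and the contour at $u$ adds at most $C/(\gamma n)$. ∎
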